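# A Simpler Proof of the Tight Bounds for Constructing Evolutionary Trees Using Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodal, Fagerberg, Pedersen and Östlin showed that an evolutionary tree of degree $d$ on $n$ species can be constructed from error-free experiments on triples in time $O(nd\log_d n)$. Their algorithm uses at most $n\lceil d/2\rceil(\log_{2\lceil d/2\rceil-1}n+O(1))$ experiments for $d>2$, and at most $n(\log n+O(1))$ for $d=2$. They also showed that $\Omega(nd\log_d n)$ experiments are needed in the worst case. We give simpler, self-contained proofs of these bounds, including the version in which species are inserted online. The upper bound comes from applying one sampling lemma twice to a naively rebuilt separator tree, and needs no linear-time centroid decomposition. The lower bound comes from a short counting argument, and also holds for randomized algorithms that never err.

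## 1 Introduction

An *evolutionary tree* for a set of species is a rooted tree whose leaves are the species and whose internal nodes have at least two children each. Its *degree* is the largest number of children of a node. In the experiment model of Kannan, Lawler and Warnow [9] the tree is hidden, and an *experiment* on three species $a,b,c$ reveals the tree that they induce. The outcome is $((a,b),c)$ if the lowest common ancestor of $a$ and $b$ lies strictly below that of all three, and similarly for the other two pairs. It is $(a,b,c)$ if no pair has this property. Throughout, experiments are error-free and take constant time, and $\log$ means $\log_2$.

For trees of degree $d$, Kannan et al. [9] gave an algorithm using $O(nd\log n)$ experiments and quadratic time. Kao, Lingas and Östlin [10] obtained expected time $O(nd\log n\log\log n)$, and Lingas, Olsson and Östlin [12] obtained time $O(nd\log n)$. Brodal, Fagerberg, Pedersen and Östlin [3] determined the complexity to be $\Theta(nd\log_d n)$.

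If running time is ignored, short upper bound proofs are known. Inserting species by binary search in a tree goes back to Pearl and Tarsi [13]. Emamjomeh-Zadeh and Kempe [6] present this method with $n\log n$ experiments for binary trees. For distance queries, $O(nd\log_d n)$ bounds are proved by Bastide and Groenland [2] and by Gardiner et al. [7], and matching lower bounds by King, Zhang and Zhou [11] and in [2]. The lower bound in [2] covers randomized algorithms, for $n$ large compared with the degree. The difficulty in the upper bound of [3] is to achieve the stated number of experiments and the optimal running time together.

In this paper we reprove the two main results of [3], Theorems 3 and 4 of its full version. First, after $O(n)$ preprocessing time, $m$ species can be inserted online into a tree on $n$ species in time $O(md\log_d(n+m))$. Each insertion uses at most $\lceil d/2\rceil(\log_{2\lceil d/2\rceil-1}(n+m)+O(1))$ experiments for $d>2$, and at most $\log(n+m)+O(1)$ for $d=2$. The algorithm is deterministic and does not know $d$. Second, for $n\ge4$ and $2\le d\le n$, every algorithm that is correct on all trees of degree at most $d$ needs $\Omega(nd\log_d n)$ experiments in the worst case.

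Our upper bound keeps three ideas of [3]: testing subtrees in pairs in order of size, rebuilding unbalanced parts of a separator tree, and sampling nodes so that each remaining piece has at most two sampled neighbours. The rebuilding method derives from Andersson and Lai [1], and saving a logarithmic factor by grouping is a standard device (see, e.g., [5]).

The simplification is to use sampling as a reduction of the search problem *to itself*. The reduction divides the update time by a logarithmic factor at the price of $O(d)$ extra experiments per search. It can be applied twice, so a slow data structure is a good enough starting point. This removes the following parts of the proof in [3]:

- the linear-time construction of centroid trees, with its heavy paths, splittable search trees and priority queues (we use no substitute, such as [4]);
- the separator trees for the small pieces, and their reattachment after rebuilding;
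- the constant-time reordering of children, and the analysis of the child order across two layers.

For the lower bound we replace the adversary of [3] by counting. As in the distance query bound of Bastide and Groenland [2], we translate queries into equality questions about the levels of a complete tree, and count negative answers. We never ask a question whose answer follows from earlier positive answers. This bounds the number of positive answers, and a single inequality then finishes the proof.

We do not reprove the auxiliary results of [3] on separator trees, since we do not need them. The constant hidden in our $\Omega$-bound is smaller than the one that their adversary gives.

Section 2 solves an abstract search problem in growing trees, and Section 3 applies it to evolutionary trees. Section 4 describes the hard instances, and Section 5 derives the lower bound.

## 2 Locators

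In this section $T$ is a nonempty unrooted tree that grows by *insertions*. An insertion attaches a new leaf or subdivides an edge. We write $|T|$ for the current number of nodes and $n$ for the initial number. We assume that at all times $|T|\le2^L$ and every node has at most $d+1$ neighbours, where $L,d\ge2$ are integers. The algorithms know $L$ but not $d$. Put

$$k=\lceil d/2\rceil,\qquad \beta=\max\{2,\,2k-1\}^{1/k}.$$

Since $\beta^k\ge2$, we have $\log_\beta x\le k\log x$ for $x\ge1$.

A *port* of a node $v$ is the end at $v$ of an edge. Every node has a list of its ports, and subdividing an edge preserves its two old ports.

We search for a hidden *target* $p$, which is a node or an interior point of an edge. A port of $v$ *leads to* $p$ if the path from $v$ to $p$ begins with that port. The target *touches* a set $R$ of nodes if it belongs to $R$ or is interior to an edge with an endpoint in $R$. It touches a node $v$ if it touches $\{v\}$.

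**Definition 1** A *probe* specifies, by a pointer, a list of distinct ports of one node. If the $j$th port leads to $p$, the probe returns that entry and has *cost* $\min\{\lceil j/2\rceil,k\}$. If no listed port leads to $p$, it returns *none* and has cost $k$.

**Definition 2** A *locator* is a data structure for $T$ that supports insertions and searches. A search returns a node touched by the target. It uses probes of total cost at most $\log_\beta|T|+O(k)$, and takes time $O(L)$ apart from the time to answer the probes.

A locator has *insertion time* $O(Q)$ if, for every $m$, the first $m$ insertions after preprocessing take total time $O(mQ)$.

### 2.1 Searching with Separators

Let $R$ be a connected set of nodes. A node $v\in R$ is a *centroid* of $R$ if every component of $R-v$ has at most $|R|/2$ nodes [8]. It is a *separator* of $R$ if every component has at most $(1+1/L)|R|/2$ nodes.

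Suppose that $p$ touches $R$. A *descent* from $R$ chooses a separator $v$ of $R$, and orders the components $R_1,R_2,\dots$ of $R-v$ by nonincreasing size. It then probes the ports of $v$ towards these components, in that order. If the $j$th port is returned, it continues from $R_j$. Otherwise it returns $v$.

**Lemma 1** *A descent from $R$ returns a node touched by $p$. It makes at most $3L+1$ probes, of total cost at most $\log_\beta|R|+6k$.*

*Proof.* The target touches $v$ or some $R_i$, and if it touches $R_i$ then the $i$th port leads to it. So after the answer *none* it touches $v$. If the $j$th port is returned, the target either touches $R_j$, or touches $v$ and lies on the edge from $v$ to $R_j$. In both cases it touches $R_j$. This proves correctness.

Each step multiplies the size of the set by at most $3/4$. Since $(4/3)^3>2$, at most $3L$ probes precede the last one.

For the cost we use

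$$\beta^x\le\max\{2,\,2x-1\}\qquad(x=1,\dots,k).\tag{1}$$

For $x=k$ this is an equality. If $k\ge2$, then $(2k-1)^2\le3^k$, so $\beta\le\sqrt3$, which gives (1) for $x=1,2$. Convexity of $\beta^x$ gives it for $2<x<k$.

Suppose a probe returns the $j$th port at cost $x$. Then $j\ge2x-1$. We have $|R_j|\le|R|/j$ by the ordering, and $|R_j|\le(1+1/L)|R|/2$ because $v$ is a separator. By (1),

$$|R_j|\le(1+1/L)\,\beta^{-x}\,|R|.$$

Multiply these inequalities along the descent. If the probes before the last have total cost $X$, we get $1\le(1+1/L)^{3L}\beta^{-X}|R|\le e^3\beta^{-X}|R|$. Hence $X\le\log_\beta|R|+5k$. The last probe costs $k$. □

**Fact 1** *Given $R$ as a tree on its own, a centroid $v$ and the components of $R-v$, ordered by size, can be computed in time $O(|R|)$. Consequently a descent from $R$ can be carried out in time $O(|R|)$, apart from answering probes.*

*Proof.* Root $R$, and take a deepest node whose subtree has more than $|R|/2$ nodes. This is a centroid. Copy out the components and bucket-sort them by size. In a descent through centroids the size at least halves in each step, so the times form a geometric sum. □

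### 2.2 Maintaining Separator Trees

Our first locator stores all the choices that a descent may need. A *separator tree* for $R$ has a separator $v$ of $R$ as its root. Its subtrees are separator trees for the components of $R-v$, in order of nonincreasing size. As in Lemma 1, its height is at most $3L$. Recursive use of Fact 1 builds one in time $O(|R|L)$, with centroids as separators.

**Lemma 2** *There is a locator with preprocessing time $O(nL)$ and insertion time $O((d+L)L^2)$.*

*Proof.* We keep a separator tree $S$ for $T$, initially built from centroids. Let $R_v$ be the set of nodes in the subtree of $S$ rooted at $v$. Each node $v$ stores its parent, the size $|R_v|$, and its ordered children together with the ports towards their components. A search is the descent that follows $S$, so Lemma 1 applies.

Suppose that a node $x$ is inserted in $T$. If $x$ has two neighbours, they were adjacent before, so one is an ancestor of the other in $S$. Let $v$ be the neighbour of $x$ that is deepest in $S$, and make $x$ the last child of $v$. Then $\{x\}$ is a new component of $R_v-v$. For each proper ancestor $y$ of $v$, the node $x$ joins the component of $R_y-y$ that contains $v$. Thus $S$ still records all components correctly, and the stored ports remain valid.

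At each of the $O(L)$ ancestors of $x$ we update the size and restore the order of the children. At most one child is out of place, so this takes time $O(d)$ per ancestor. If some ancestor $y$ is no longer a separator of $R_y$, we take the highest such $y$, copy $R_y$ out of $T$, and rebuild its separator tree from centroids. This takes time $O((d+L)|R_y|)$.

When $y$ was last placed in $S$, by preprocessing, insertion or rebuilding, it was a centroid of $R_y$. Since then the components of $R_y-y$ have changed only through insertions. One of them now has more than $(1+1/L)|R_y|/2$ nodes, so more than $|R_y|/(2L)$ nodes have been inserted below $y$ in that period. Charging $O((d+L)L)$ to each of them pays for the rebuilding. A node is charged at most once by each of the $O(L)$ ancestors that it had when inserted. □

### 2.3 Sampled Trees

**Lemma 3** *If there is a locator with preprocessing time $O(nL)$ and insertion time $O(Q)$, then there is one with preprocessing time $O(n+L)$ and insertion time $O(L+Q/L)$.*

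*Proof.* We keep a nonempty set $U$ of *sampled* nodes, and call the components of $T-U$ *blocks*. We maintain the following invariant.

> Every block has fewer than $2L$ nodes and at most two sampled neighbours.

At most two edges leave a block, so it can be traversed or copied in time $O(L)$. We store no search structure for it.

The *skeleton* $T'$ is the tree on $U$ obtained by deleting each block with one sampled neighbour, and replacing each block with two sampled neighbours by an edge between them. Each port of $T'$ corresponds to a port of $T$ at the same node, and we link the two by pointers. We keep the given locator for $T'$.

*Preprocessing.* Root $T$ and process it bottom-up. Sample a node if it forms, together with the descendants connected to it through unsampled nodes only, a group of at least $L$ nodes not yet sampled. These groups are disjoint, so at most $n/L$ nodes are sampled. All resulting blocks have fewer than $L$ nodes.

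Next sample the root, and every node that has sampled nodes in the subtrees of two of its children. This adds at most $n/L+1$ nodes and makes $U$ closed under lowest common ancestors. A block now has one sampled neighbour above it. It has at most one below it, since the lowest common ancestor of two would lie in the block. Including the locator for $T'$, the time is $O(n+(n/L+1)L)=O(n+L)$.

*Insertions.* A new node is left unsampled. It either joins a block without changing that block's sampled neighbours, or forms a new block with at most two. The skeleton and its ports do not change. We traverse the block $B$ of the new node. If $|B|=2L$, we find a centroid $c$ of $B$ and *split* $B$ as follows.

1. If $B$ has two sampled neighbours $u$ and $u'$, sample the node $w\in B$ that is closest to $c$ on the path from $u$ to $u'$. This subdivides the edge $uu'$ of $T'$. Each component of $B-w$ has as sampled neighbours $w$ and at most one of $u,u'$. If $c\ne w$, the component containing $c$ has only $w$.
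2. If $c$ is still unsampled, its block has exactly one sampled neighbour. Sample $c$. This attaches a leaf to $T'$, and each resulting block has at most two sampled neighbours.

The new blocks have at most $L$ nodes each, so the invariant is restored. The work is $O(L)$, plus at most two insertions in $T'$ if there is a split.

The sum of $\max\{0,|B|-L\}$ over all blocks is initially zero. Adding a node raises it by at most one, and a split lowers it by $L$. So $m$ insertions cause at most $m/L$ splits. This gives the claimed insertion time, and shows that always

$$|U|\le2|T|/L+1.\tag{2}$$

*Searches.* The target $p$ determines a target $p'$ in $T'$. If $p$ touches a deleted block, $p'$ is the sampled neighbour of that block. If $p$ touches a block replaced by an edge, $p'$ is an interior point of that edge. Otherwise $p'=p$. A port of $T'$ leads to $p'$ exactly when the corresponding port of $T$ leads to $p$. We can therefore run the locator for $T'$, and obtain a node $v$ touched by $p'$.

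Now $p$ touches $v$ or a block adjacent to $v$. Probe the list of all ports of $v$ in $T$. If the answer is a port into a block $B$, then $p$ touches $B$, and we finish by a descent from $B$ using Fact 1. Otherwise $p$ touches $v$, and we return $v$.

The time is $O(L)$. Without a final descent, the cost is at most $\log_\beta|T|+O(k)$ because $|U|\le|T|$. With one, Lemma 1 bounds the cost by

$$\log_\beta|U|+\log_\beta|B|+O(k).$$

By (2) and $|B|\le\min\{2L,|T|\}$ we have $|U||B|\le5|T|$. So this too is at most $\log_\beta|T|+O(k)$. □

**Theorem 1** *For trees that always have at most $2^L$ nodes and at most $d+1$ neighbours per node, there is a locator with preprocessing time $O(n+L)$ and insertion time $O(d+L)$.*

*Proof.* Start from Lemma 2 and apply Lemma 3 twice. The insertion time drops from $O((d+L)L^2)$ to $O((d+L)L)$, and then to $O(d+L)$. □

## 3 Algorithm for Inserting Species into Evolutionary Trees

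Let $E$ be the evolutionary tree for the current species, of which there are at least two. Let $a$ be a new species, and let $z$ be its parent after the insertion. Then $z$ is an internal node of $E$, or subdivides an edge of $E$, or is a new root. We give the root a dummy upward edge, so that the last case is a subdivision too. A port *leads to* $a$ if it does so after the insertion.

With each downward port we store a *representative*, which is any species below that port. Representatives are initialized in linear time and remain valid under insertions. Those of new ports are found in constant time: use $a$ for the port towards $a$, and otherwise the representative of the subdivided edge, or any old species if $z$ is a new root.

**Lemma 4** *Suppose that $E$ has degree at most $d$. A probe at an internal node $v$ of $E$, asking which listed port leads to $a$, can be answered with at most $x$ experiments in time $O(x)$, where $x$ is its cost.*

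*Proof.* Let $b$ and $c$ represent two different downward ports of $v$. Their lowest common ancestor is $v$. Hence the experiment on $a,b,c$ returns

- $((a,b),c)$ if the port of $b$ leads to $a$;
- $((a,c),b)$ if the port of $c$ leads to $a$;
- $((b,c),a)$ if the upward port leads to $a$;
- $(a,b,c)$ otherwise.

Test the listed downward ports two at a time, in order, making at least one experiment. Fill an incomplete pair with other downward ports of $v$. Stop when a port leading to $a$ is identified or the list is exhausted. If a port was identified, scan the list for it, and return it if it is there. In all other cases return *none*.

At most $k$ experiments are made. If the $j$th listed port leads to $a$, it is identified within $\lceil j/2\rceil$ experiments; the upward port is always identified by the first. The time is $O(j)$ in this case, and $O(d)$ otherwise. Since $j\le d+1\le2k+1$, it is $O(x)$ in both cases. □

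**Theorem 2** *After $O(n)$ preprocessing time, $m$ species can be inserted online into an evolutionary tree on $n\ge2$ species in total time $O(md\log_d(n+m))$, where $d$ is the largest degree reached. The algorithm is deterministic and does not know $d$. The number of experiments for each insertion is at most*

$$\begin{cases}\lceil d/2\rceil\bigl(\log_{2\lceil d/2\rceil-1}(n+m)+O(1)\bigr)&\text{if }d>2,\\ \log(n+m)+O(1)&\text{if }d=2.\end{cases}$$

*Proof.* Put $N=n+m$, and first consider at most $n$ insertions. Let $T$ be the tree formed by the internal nodes of $E$. We keep the locator of Theorem 1 for $T$, with $L=\lceil\log 2n\rceil$.

To insert $a$, define a target $p$ in $T$ as follows. If $z$ is a node of $T$ or subdivides an edge of $T$, let $p=z$. Otherwise $z$ subdivides a leaf edge or the dummy edge, and $p$ is the endpoint of that edge in $T$. A port of $T$ leads to $p$ exactly when it leads to $a$, so Lemma 4 answers the probes of the locator.

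The search returns a node $v$ such that $z=v$ or $z$ subdivides an edge of $E$ at $v$. One more probe, listing all ports of $v$ in $E$, identifies this edge, or returns *none* if $z=v$. We then add $a$ to $E$. This causes at most one insertion in $T$, which we pass to the locator.

The number of experiments is at most $\log_\beta N+O(k)$, which is the stated bound. The amortized time is $O(\log_\beta N+d+\log N)$. Each of these terms is $O(d\log_d N)$, because $\beta^k\ge\sqrt d$, $d\le N$ and $\log d\le d$, respectively.

For longer sequences, repeat the preprocessing whenever the number of species has doubled. This uses no experiments and adds $O(m)$ time in total. □

Starting from two species and inserting the others gives the bounds for constructing a tree stated in the abstract.

## 4 Hard Instances for Constructing Evolutionary Trees

In this section $2\le d\le n/2$. Put

$$h=\lfloor\log_d(n/2)\rfloor,\qquad r=n-d^h,\qquad M=rh.$$

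Then $h\ge1$, $r\ge n/2$ and $n<2d^{h+1}\le d^{3h}$. Hence

$$M\ge\tfrac16\,n\log_d n.\tag{3}$$

Number the species, and let $D$ be the complete $d$-ary tree of height $h$. At each leaf of $D$ we place one fixed species, called its *anchor*. A *placement* $f$ assigns the other $r$ species to leaves of $D$ in any way. There are $d^M$ placements.

The tree $E_f$ is obtained by replacing each leaf of $D$ with the binary tree $(\cdots((a_1,a_2),a_3)\cdots,a_s)$, where $a_1<\dots<a_s$ are the species placed there. It has degree exactly $d$. It also determines $f$, since each species shares its ancestor at depth $h$ with exactly one anchor.

Two species *agree at level $i$* if their leaves in $D$ have the same ancestor at depth $i$. A *question* asks whether two given species agree at a given level.

**Lemma 5** *A deterministic algorithm using experiments can be simulated by a deterministic algorithm using questions, so that if the former makes $t$ experiments on $E_f$, the latter receives at most $3t$ answers "no" and at most $M$ answers "yes".*

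*Proof.* Let $\lambda(a,b)\in\{0,\dots,h\}$ be the last level at which $a$ and $b$ agree. The three values of $\lambda$ on a triple determine the outcome of its experiment. If one value exceeds the other two, that pair is grouped. If all are equal and less than $h$, the outcome is $(a,b,c)$. If all equal $h$, the two lowest-numbered species are grouped.

For each level $i=1,\dots,h$ we keep a graph $G_i$ on the species. Initially its edges join the anchors that agree at level $i$. To compute $\lambda(a,b)$, go through $i=1,\dots,h$. If $a$ and $b$ are connected in $G_i$, they agree at level $i$, and we ask nothing. Otherwise we ask whether they do. On "yes" we add the edge $ab$ to $G_i$, and on "no" we stop. An experiment thus produces at most three answers "no".

The graph $G_i$ starts with $d^i+r$ components. Its edges only join species that agree at level $i$, so it always has at least $d^i$ components. Each "yes" at level $i$ merges two components. There are therefore at most $r$ such answers per level, and at most $M$ in all. □

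## 5 Lower Bound by Counting

**Theorem 3** *Let $n\ge4$ and $2\le d\le n$. An algorithm that correctly constructs every evolutionary tree of degree at most $d$ on $n$ species makes $\Omega(nd\log_d n)$ experiments on some tree of degree exactly $d$. The same holds for the expected number of experiments of a randomized algorithm that never errs.*

*Proof.* Suppose first that $d\le n/2$ and that the algorithm is deterministic. Let $t_f$ be its number of experiments on $E_f$, and let $t$ be the average of $t_f$ over all placements.

Lemma 5 assigns to each placement a string of answers. The answers received so far determine whether the simulation stops and what it outputs, and the output determines $f$. So the string of one placement is never a prefix of the string of another.

Consider an infinite sequence of independent coin flips, each showing "yes" with probability $q=2/(d+1)$. It begins with the string of $f$ with probability at least $q^M(1-q)^{3t_f}$. These events are disjoint, so by convexity

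$$1\ \ge\ \sum_f q^M(1-q)^{3t_f}\ \ge\ (dq)^M(1-q)^{3t}.$$

We have $dq\ge4/3$ and $1/(1-q)=1+2/(d-1)\le e^{2/(d-1)}$. Taking logarithms and using (3) gives

$$t\ \ge\ \frac{\ln(4/3)}{6}\,(d-1)M\ =\ \Omega(nd\log_d n).$$

For a randomized algorithm, this bound on the average holds once the random bits are fixed. It therefore holds in expectation, and some placement attains at least the average.

Suppose now that $d>n/2$, so that $d\ge3$. Take a tree whose root has $d-1$ leaf children and one further child carrying a binary tree on the remaining species. Every two of these $d-1$ leaves must occur together in an experiment. Otherwise, giving those two a new common parent would produce a different tree of degree at most $d$ that is consistent with all outcomes seen. (This is the usual argument for unbounded degree; cf. [9].)

An experiment covers at most three pairs, so every correct run makes at least $(d-1)(d-2)/6=\Omega(d^2)$ experiments. Since $n<2d\le d^2$, we have $nd\log_d n\le4d^2$, and the theorem follows. □
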